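# The Price of Memory: Exact Regret Exponents for Fourier Adaptive Rejection of Smooth Additive Disturbances

Claude

*Autonomous unpublished manuscript*

Flow-informed controllers such as FALCON predict a disturbance from Fourier features of the last $h$ measurements. Their regret guarantees treat $h$ as a constant. We determine the exact minimax regret exponent when $h$ grows like $\log T$, and also for longer or infinite histories under exponential forgetting. Our plant has an additive input, Gaussian noise and exogenous sensors. Its disturbance is a bounded function of the sensor history that forgets at rate $\alpha$ and is smoothed at each lag by a known, bounded, nonconstant density $\varphi$. For a squared output cost with a convex input penalty, the exponent is governed by $\|\hat\varphi\|_{\ell^p}$ for $p\le2$ and by $\|\varphi\|_{L^{p/(p-1)}}$ for $p\ge2$, the two sides of the Hausdorff–Young inequality. With infinite memory, $\tilde O(\sqrt T)$ regret is attainable if and only if $\alpha\|\varphi\|_2\le1$. In all these regimes polylogarithmic minimax regret is impossible, however smooth $\varphi$ is. With nonconvex input penalties, $\tilde O(\sqrt T)$ is impossible as well.

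A wing that senses the incoming flow can cancel a gust load once it has learned how the load depends on recent measurements. Lale et al. [1] demonstrated this with FALCON, which fits a nonlinear autoregressive exogenous (NARX) model of order $h$ in a Fourier basis and plans with it. They state regret bounds of $\tilde O(\sqrt T)$ for sufficiently smooth systems and $\mathrm{polylog}(T)$ for infinitely smooth ones. Earlier $\sqrt T$ bounds assumed a known feature map [2].

Two premises support this design: high frequencies carry little energy, and old measurements have little influence [3]. They compete, because each further lag has a weaker effect but multiplies the number of relevant frequencies. An analysis at fixed $h$ cannot see this competition. An exponentially forgetting system generally needs about $\log T$ lags to reach polynomial accuracy, so constants exponential in $h$ become powers of $T$.

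The closest results leave these powers undetermined. Aggarwal [4] finds the minimax regret of infinite-memory logistic prediction with *linear* dependence on independent inputs. Under exponential forgetting it has order $\log^2T$. Pan, Hutter and Bölcskei [5] study *Lipschitz* fading-memory systems, whose metric entropy is superpolynomial. General online regression theory [6] gives rates once the relevant entropy is known. Eigenvalue counts for tensor products [7,8] and estimation in weighted tensor spaces [9] concern product measures, whereas a gust record need not have independent samples.

In this article, we find the exact exponents for a scale of smooth nonlinear disturbances, under both independent and arbitrary sensor records. The formula for independent records is the one that classical eigenvalue counting suggests. The main contribution is the formula for arbitrary records. It has a second branch, on which the hardest records are built from random channel codes.

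## Results

### A flow-informed disturbance rejection problem

At time $t$, the controller reads $d$ sensors $x_t\in\mathbb T^d$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and chooses $u_t\in[-1,1]$. The lift is

$$y_{t+1}=u_t+F(s_t)+e_t,\qquad s_t=(x_t,\dots,x_{t-h+1}).\tag{1}$$

The unknown $F$ is obtained from a bounded function by convolving each lag with $\varphi$. The influence of lags beyond $\ell$ is at most $2\alpha^\ell$. The cost is $y_{t+1}^2+c_t(u_t)$. Precise assumptions are given in Methods.

The kernel sets the smoothness. A wrapped Gaussian gives analytic disturbances, and a wrapped Laplace density gives bounded mixed derivatives. A Fejér kernel gives trigonometric polynomials, which have no Fourier truncation error at finite $h$.

### Exact regret exponents

Norms on the torus use the uniform probability measure. For $p>0$, define

$$Z_{\rm w}(p)=\sum_{k\in\mathbb Z^d}|\hat\varphi(k)|^p,\qquad 
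Z(p)=\begin{cases}Z_{\rm w}(p),&p\le2,\\[2pt] \|\varphi\|_{p/(p-1)}^{\,p},&p\ge2.\end{cases}\tag{2}$$

The branches agree at $p=2$ by Parseval's identity. For $p\ge1$, the Hausdorff–Young inequality says that $Z(p)^{1/p}$ is the larger of $\|\hat\varphi\|_p$ and $\|\varphi\|_{p/(p-1)}$. With $\log^+=\max(\log,0)$ and $\infty\cdot0=0$, put

$$\Gamma(\eta)=\inf_{p>0}\frac{p+2\eta\log^+\!\big(\alpha^pZ(p)\big)}{p+2}.\tag{3}$$

Define $\Gamma_{\rm w}$ in the same way from $Z_{\rm w}$.

Suppose $h/\log T\to\eta>0$, where $\eta=\infty$ is allowed if $\alpha<1$. Over arbitrary sensor records, the minimax regret is $T^{\Gamma(\eta)+o(1)}$ for convex penalties and $T^{(1+\Gamma(\eta))/2+o(1)}$ for general penalties (Theorem 5). For a *white* record, with independent uniform readings, $\Gamma_{\rm w}$ replaces $\Gamma$. Both $\Gamma$ and $\Gamma_{\rm w}$ are strictly positive.

### A sharp threshold for square-root regret

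With infinite memory and convex penalties, $\tilde O(\sqrt T)$ regret is attainable exactly when $\alpha\|\varphi\|_2\le1$ (Corollary 6). Up to this threshold, white records already give the worst-case exponent. Beyond it, structured records can be harder.

For an example, take nine sensors, the number used in [1], and $\varphi(x)=\prod_{j=1}^9(1+\cos x_j)$. The disturbance then has degree at most one in each scalar reading. Here $Z_{\rm w}(p)=(1+2^{1-p})^9$ and $Z(3)=(128/(9\pi^2))^9$. Square-root regret over this class requires influence to fall by a factor of about 6.2 per sample (Table 1).

**Table 1 | Regret exponents in the example, with infinite memory and convex penalties**

| Forgetting rate $\alpha$ | White record | Arbitrary records |
|---|---|---|
| $2^{-9}$ | $1/3$ | $1/3$ |
| $(2/3)^{9/2}\approx0.161$ | $1/2$ | $1/2$ |
| $(9\pi^2/128)^3\approx0.334$ | $\approx0.555$ | $3/5$ |

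### The longest learnable history

Without forgetting ($\alpha=1$), the exponent over arbitrary records is below one exactly when $\eta\mathsf C<1$. Here $\mathsf C=\int\varphi\log\varphi$ is the capacity of the additive channel with noise $\varphi$. Under a white record, the exponent is below one for every finite $\eta$ (Corollary 7). Learnability under white excitation therefore does not imply a polynomial learning rate on other records.

## Discussion

These results limit how far the guarantees of [1] can be extended. Once the history has logarithmic length, neither smoothness nor white sensor excitation restores polylogarithmic regret. The obstruction applies to every controller, even one that sees the whole record in advance. Weighted least squares on Fourier features attains the optimal exponents, so no other model architecture improves them.

The statements of [1] concern fixed $h$, and ours do not contradict them. We use explicit costs in place of Assumption 2 of [1], which, read literally, forces a cost to have zero derivative. Our formulas hold up to factors $T^{o(1)}$, and the algorithm knows $\varphi$ and $\alpha$. We make no claim about computational efficiency. The lower bounds pass to any larger plant class containing (1). The matching upper bounds do not cover unknown actuator dynamics or penalties on input changes.

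Several ingredients are classical. The predictor is due to Vovk [12] and Azoury and Warmuth [13], and spectral bounds on its log-determinant term are standard [14]. Gaussian priors for lower bounds go back to Pinsker [15]. Random coding and the method of types are textbook tools [16]. Related Rényi quantities govern soft covering [10], and Goldfeld et al. [11] use channel codes to prove statistical lower bounds. The step specific to this work combines Fourier and coding constructions through tensor products, so that they meet the upper bound at every $\eta$.

## Methods

### Overview

Fix $d\ge1$, $\alpha\in(0,1]$, and a bounded probability density $\varphi$ on $\mathbb T^d$ that is not almost everywhere constant. Write $\varphi_\ell=\varphi^{\otimes\ell}$. We allow $h=\infty$ only if $\alpha<1$. Logarithms are natural.

**Assumption 1.** Let $\mathcal G_h$ be the set of Borel functions $G:(\mathbb T^d)^h\to[-1,1]$ such that, for every $\ell\ge1$,

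$$|G(s)-G(s')|\le2\alpha^\ell\quad\text{whenever the first $\ell$ entries of $s$ and $s'$ agree.}$$

The disturbance is $F(s)=\mathbb E\,G(s-w)$ for some $G\in\mathcal G_h$, where the entries of $w$ are independent with density $\varphi$.

The set $\mathcal G_h$ is convex. For $\ell\le h$, it contains every Borel function of the first $\ell$ entries that is bounded by $\alpha^\ell$.

**Assumption 2.** The record $(x_t)_{t\in\mathbb Z}$ is either an arbitrary fixed sequence or white. The $e_t$ are independent standard Gaussians, independent of the record. The penalties $c_t$ are known continuous functions on $[-1,1]$. When choosing $u_t$, the possibly randomized controller knows the readings and outputs up to time $t$.

Put $J_t(u)=(u+F(s_t))^2+c_t(u)$. An input affects only the next output. Hence model predictive control with the true model minimizes $J_t$, whatever its planning horizon, and is optimal. The regret against it is

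$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[J_t(u_t)-\min_{|u|\le1}J_t(u)\Big].$$

For given penalties, the minimax regret is the infimum over controllers of the supremum over $G$ and, for arbitrary records, over the record. For a class of penalties we take the worst sequence in the class.

### Weighted Fourier regression algorithm

Choose $p>0$ with $Z(p)<\infty$. For a white record, use $Z_{\rm w}$ in place of $Z$ throughout. For $T\ge2$, set

$$L=\min\Big\{h,\Big\lceil\frac{\log T}{\log(1/\alpha)}\Big\rceil\Big\},\quad Q=\max\{1,\alpha^pZ(p)\}^L,\quad M=T^{\frac p{p+2}}Q^{\frac2{p+2}},\quad \epsilon=\sqrt{M/T},$$

with $L=h$ if $\alpha=1$. Then $Q\epsilon^{-p}=M$. For $1\le\ell\le L$, define a real kernel $\psi_\ell$ as follows.

- **(i)** If $p\le2$, let $\psi_\ell=\varphi_\ell$.
- **(ii)** If $p>2$ and the record is arbitrary, let $\psi_\ell=\min\{\varphi_\ell,\alpha^{-\ell}M\epsilon\}$.
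- **(iii)** If $p>2$ and the record is white, keep only the Fourier modes of $\varphi_\ell$ with $\alpha^\ell|\hat\varphi_\ell(\omega)|>\epsilon$.

The feature vector is

$$\Psi(s)=M^{-1/2}\big(\alpha^\ell\psi_\ell(s_{1:\ell}-\cdot)\big)_{\ell\le L}\in\bigoplus_{\ell\le L}L^2(\mathbb T^{d\ell}).$$

Its Fourier coordinates are exponentials in $s$ with moduli $M^{-1/2}\alpha^\ell|\hat\psi_\ell(\omega)|$.

**Algorithm 1.** Start with $V_0=I$ and $b_0=0$. For $t=1,\dots,T$:

1. Set $\Psi_t=\Psi(s_t)$ and $V_t=V_{t-1}+\Psi_t\Psi_t^\top$.
2. Predict $\hat z_t=\langle\Psi_t,V_t^{-1}b_{t-1}\rangle$.
3. Play the smallest minimizer $u_t$ of $(u+\hat z_t)^2+c_t(u)$ on $[-1,1]$.
4. Set $z_t=y_{t+1}-u_t$ and $b_t=b_{t-1}+z_t\Psi_t$.

### Performance guarantees and lower bounds

Assumptions 1 and 2 hold throughout. Table 2 places the results among earlier ones, and all proofs are in the Supplementary Material.

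**Table 2 | Comparison with the closest guarantees**

| Work | Memory | Dependence on history | Result |
|---|---|---|---|
| [1] | Fixed | Smooth | Regret upper bounds |
| [4] | Infinite | Linear log-odds, independent inputs | Minimax prediction regret |
| [5] | Infinite | Lipschitz | Metric entropy |
| This work | Logarithmic to infinite | Smoothed nonlinear, white or arbitrary record | Exact regret exponents for (1) |

**Proposition 3.** Algorithm 1 has regret at most $CL^2M$ for convex penalties and at most $CL\sqrt{TM}$ for general penalties. The constant $C$ depends only on $p$ and $\alpha$.

In the next two statements, $h=h(T)$ satisfies $h/\log T\to\eta\in(0,\infty]$, with $\eta<\infty$ if $\alpha=1$.

**Proposition 4.** Over arbitrary records, the minimax regret is at least $T^{\Gamma(\eta)-o(1)}$ for $c_t=0$, and at least $T^{(1+\Gamma(\eta))/2-o(1)}$ for $c_t(u)=1-u^2$. For a white record the same holds with $\Gamma_{\rm w}$. These bounds remain valid if the controller receives the whole record and all of $z_t=F(s_t)+e_t$, $t\le T$, in advance.

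**Theorem 5.** We have $0<\Gamma_{\rm w}(\eta)\le\Gamma(\eta)\le1$. Over arbitrary records, the minimax regret is

$$T^{\Gamma(\eta)+o(1)}\ \text{ for convex penalties},\qquad T^{(1+\Gamma(\eta))/2+o(1)}\ \text{ for general penalties}.$$

For a white record the same holds with $\Gamma_{\rm w}$.

With infinite memory the class does not depend on $T$, and the lower bound also holds for individual plants.

**Corollary 6.** Let $h=\infty$, let $\alpha<1$, and consider convex penalties.

1. The exponent over arbitrary records is $p_*/(p_*+2)$, where $p_*=\inf\{p:\alpha^pZ(p)\le1\}\in(0,\infty)$.
2. The minimax regret is $\tilde O(\sqrt T)$ if and only if $\alpha\|\varphi\|_2\le1$.
3. Let $c_t=0$. There is one fixed record such that, for every controller not depending on $T$, the plants satisfying
$$\limsup_{T\to\infty}\frac{\log\mathrm{Regret}(T)}{\log T}\ge\frac{p_*}{p_*+2}$$
contain a dense $G_\delta$ subset of $\mathcal G_\infty$ in the supremum norm.

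All three statements hold for the white record with $Z_{\rm w}$ in place of $Z$.

**Corollary 7.** Let $\alpha=1$ and $0<\eta<\infty$. Then $\Gamma_{\rm w}(\eta)<1$, whereas $\Gamma(\eta)<1$ if and only if $\eta\int\varphi\log\varphi<1$.

## Supplementary Material

### A. Proof of Proposition 3

**From prediction to control.** Let $u_t^*$ minimize $J_t$, and put $\hat J_t(u)=(u+\hat z_t)^2+c_t(u)$. Then

$$J_t(u_t)-J_t(u_t^*)=\hat J_t(u_t)-\hat J_t(u_t^*)+2(u_t-u_t^*)(F(s_t)-\hat z_t).$$

This is always at most $4|F(s_t)-\hat z_t|$. If $c_t$ is convex, strong convexity gives $\hat J_t(u_t)-\hat J_t(u_t^*)\le-(u_t-u_t^*)^2$, so it is at most $(F(s_t)-\hat z_t)^2$. By Cauchy–Schwarz, both claims follow from

$$\mathcal E:=\mathbb E\sum_{t\le T}(\hat z_t-F(s_t))^2\le CL^2M.$$

**The regression inequality** [12,13]. Put $r_t=\langle\Psi_t,V_t^{-1}\Psi_t\rangle$ and

$$\Lambda_t=\min_\theta\Big\{\|\theta\|^2+\sum_{i\le t}(z_i-\langle\theta,\Psi_i\rangle)^2\Big\}=\sum_{i\le t}z_i^2-\langle b_t,V_t^{-1}b_t\rangle.$$

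The Sherman–Morrison formula gives

$$\Lambda_t-\Lambda_{t-1}=z_t^2-2z_t\hat z_t-z_t^2r_t+\frac{\hat z_t^2}{1-r_t}\ge(z_t-\hat z_t)^2-z_t^2r_t.$$

Also $r_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. The determinants are well defined because $V_t-I$ has finite rank.

Given the record, $r_t$ is deterministic, $\mathbb Ez_t^2\le2$, and $e_t$ is independent of $\hat z_t$. Summing and taking expectations, we obtain for every $\theta$

$$\mathcal E\le\|\theta\|^2+\sum_t\mathbb E\big(F(s_t)-\langle\theta,\Psi_t\rangle\big)^2+2\,\mathbb E\log\det V_T.\tag{4}$$

Apply Hadamard's inequality to finite sections of $V_T$ in the Fourier basis and pass to the limit. For every record,

$$\log\det V_T\le\sum_{\ell\le L}\sum_\omega\log\big(1+\alpha^{2\ell}|\hat\psi_\ell(\omega)|^2/\epsilon^2\big).\tag{5}$$

**The comparator.** Let $G^{(\ell)}$ be $G$ with all entries after the $\ell$th set to zero, and put $G^{(0)}=0$. Then $G_\ell=G^{(\ell)}-G^{(\ell-1)}$ satisfies $|G_\ell|\le2\alpha^{\ell-1}$, and $|G-G^{(L)}|\le2/T$. Take $\theta=M^{1/2}(\alpha^{-\ell}G_\ell)_{\ell\le L}$, so that

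$$\|\theta\|^2\le4LM/\alpha^2,\qquad\langle\theta,\Psi(s)\rangle=\sum_{\ell\le L}(\psi_\ell*G_\ell)(s).$$

We claim that each level $\ell$ contributes at most $\max(1,2/p)M$ to (5). We also claim that its error $((\varphi_\ell-\psi_\ell)*G_\ell)(s_t)$ has root mean square at most $2\epsilon/\alpha$.

*Case (i).* The error is zero. Since $\log(1+x)\le(2/p)x^{p/2}$, the contribution is at most $(2/p)(\alpha^pZ(p))^\ell\epsilon^{-p}\le2M/p$.

*Case (ii).* Put $q=p/(p-1)$, $f=\alpha^\ell\varphi_\ell$ and $\tau=M\epsilon=Q\epsilon^{1-p}$. Then $\int f^q\le Q^{q-1}$. Since $(p-1)(q-1)=1$,

$$\int(f-\tau)_+\le\tau^{1-q}\!\int f^q\le\epsilon,\qquad\int\min(f,\tau)^2\le\tau^{2-q}\!\int f^q\le M\epsilon^2.$$

The first inequality bounds the error by $2\epsilon/\alpha$ pointwise. The second bounds the contribution by $M$, using Parseval and $\log(1+x)\le x$.

*Case (iii).* The window $s_t$ is uniform, so Parseval bounds the root mean square error by $\epsilon\alpha^{-\ell}\|G_\ell\|_2\le2\epsilon/\alpha$. Each retained term of (5) has the form $\log(1+x)$ with $x>1$, and so is at most $x^{p/2}$. The contribution is at most $Q\epsilon^{-p}=M$.

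The middle term of (4) is therefore at most $T(2L\epsilon/\alpha+2/T)^2$. Since $T\epsilon^2=M\ge1$, the result follows. ∎

### B. Proof of Proposition 4

A *probe* of length $\ell$ consists of a probability measure $\mu$ on $\mathbb T^{d\ell}$ and a Borel map $g$ from $\mathbb T^{d\ell}$ to a finite-dimensional Euclidean space, with $\|g\|\le\alpha^\ell$ everywhere. Its *response* is $a=\varphi_\ell*g$. Its *spectrum* is the list of nonzero eigenvalues $\lambda_i\le1$ of $\int aa^\top d\mu$, which we require to be nonempty. Put

$$S(\gamma)=\log\sum_i\lambda_i^\gamma,\qquad0\le\gamma\le1.$$

This function is continuous, convex and nonincreasing. The product of two probes is $(\mu\otimes\mu',g\otimes g')$. Under products, eigenvalues multiply, while lengths and the functions $S$ add.

A *Fourier probe* has uniform $\mu$ and finitely many nonzero weights $v_\omega=v_{-\omega}\ge0$ with $\sum v_\omega\le\alpha^{2\ell}$. The coordinates of $g$ are $\sqrt{v_0}$ and, for each nonzero pair $\pm\omega$, the functions $\sqrt{2v_\omega}\cos(\omega\cdot s)$ and $\sqrt{2v_\omega}\sin(\omega\cdot s)$. Its eigenvalues are $\lambda_\omega=v_\omega|\hat\varphi_\ell(\omega)|^2$, and

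$$\langle a(s),a(s')\rangle=\sum_\omega\lambda_\omega e^{i\omega\cdot(s-s')}.\tag{6}$$

A product of Fourier probes has the same spectrum as the Fourier probe with product weights, and we replace it by that probe.

**Lemma 8 (two families of probes).** Let $p>0$ and $\gamma=p/(p+2)$. The supremum of $S(\gamma)/\ell$ over Fourier probes is at least $(1-\gamma)\log(\alpha^pZ_{\rm w}(p))$. Over all probes, it is at least $(1-\gamma)\log(\alpha^pZ(p))$.

*Proof.* Note that $2\gamma=p(1-\gamma)$. For a finite symmetric set $\Omega\subset\mathbb Z^d$ containing $0$, put $Z_\Omega=\sum_{k\in\Omega}|\hat\varphi(k)|^p$. Take $\ell=1$ and $v_k=\alpha^2|\hat\varphi(k)|^p/Z_\Omega$ on $\Omega$. Then $e^{S(\gamma)}=(\alpha^pZ_\Omega)^{1-\gamma}$. Letting $\Omega$ increase proves the first claim, and also the second when $p\le2$.

Now let $p>2$, $q=p/(p-1)$ and $Y=\int\varphi^q$, so that $Z(p)=Y^{p-1}$. Let $\bar m$ be the mean of $\log\varphi$ under the density $\varphi^q/Y$. It is finite because $\varphi$ is bounded. For $\delta>0$, set

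$$A=\{w\in\mathbb T^{d\ell}:|\log\varphi_\ell(w)-\ell\bar m|\le\delta\ell\},\qquad P=\int_A\varphi_\ell.$$

By the law of large numbers, $\int_A\varphi_\ell^q\ge Y^\ell/2$ for large $\ell$. Writing $|A|$ for the uniform measure of $A$, we get

$$|A|\le Y^\ell e^{-q\ell(\bar m-\delta)},\qquad P\ge\tfrac12Y^\ell e^{-(q-1)\ell(\bar m+\delta)}.$$

Since $p(q-1)=q$, it follows that

$$P^p/|A|\ge2^{-p}Z(p)^\ell e^{-2q\delta\ell}.\tag{7}$$

Draw $N=\lceil1/(2|A|)\rceil$ independent uniform codewords $\sigma_j\in\mathbb T^{d\ell}$. Let $B_j$ consist of the points that lie in $\sigma_j-A$ and in no other $\sigma_i-A$. Put $W_{ij}=(\varphi_\ell*1_{B_j})(\sigma_i)$. Then

$$\mathbb EW_{jj}=P(1-|A|)^{N-1}\ge P/2.$$

Fix a code with $\operatorname{tr}W\ge NP/2$. Let $\mu$ be uniform on the codewords, and let $g=\alpha^\ell(1_{B_j})_j$. The $B_j$ are disjoint, so $\|g\|\le\alpha^\ell$. Moreover $\int aa^\top d\mu=\alpha^{2\ell}W^\top W/N$.

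The $N$ singular values of $W$ sum to at least $NP/2$. Since $2\gamma\ge1$, convexity gives

$$e^{S(\gamma)}\ge\alpha^{2\ell\gamma}N^{1-\gamma}(P/2)^{2\gamma}=\big[\alpha^{p\ell}N(P/2)^p\big]^{1-\gamma}.$$

Insert (7), let $\ell\to\infty$, and then let $\delta\to0$. ∎

The next step turns probes that are good for different values of $p$ into one probe with many large eigenvalues. We use the minimax theorem [17] in the following form. If a continuous function on a product of compact convex Euclidean sets is convex in one variable and concave in the other, then minimization in the first commutes with maximization in the second. We also use $\Gamma_{\rm w},\Gamma\le1$, which is checked directly in Section C.

**Lemma 9 (many eigenvalues).** Let $0<\rho<\Gamma(\eta)$. There is a finite $\beta<\eta$ with the following property. For all large $T$, with $M=T^\rho$, some probe of length at most $\beta\log T$ has $N\ge M$ eigenvalues that are each at least $M/(NT)$. If $\rho<\Gamma_{\rm w}(\eta)$, the probe can be taken to be a Fourier probe.

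*Proof.* We treat $\Gamma$. The argument for $\Gamma_{\rm w}$ is identical with Fourier probes only.

Choose $\rho'\in(\rho,\Gamma(\eta))$. Consider all functions $f(\gamma)=\gamma+bS(\gamma)$, where $S$ belongs to a probe of length $\ell$, $b\ge0$ and $b\ell<\eta$. The fraction in (3) equals

$$\gamma+\eta(1-\gamma)\log^+(\alpha^pZ(p)).$$

By Lemma 8, every $\gamma\in(0,1)$ therefore has some $f$ with $f(\gamma)>\rho'$. At $\gamma=1$ we may take $b=0$. The function chosen for $\gamma=\rho'-\rho$ satisfies $f(0)>\rho$, because $S$ is nonincreasing.

By compactness, finitely many of these functions have maximum greater than $\rho$ throughout $[0,1]$. By the minimax theorem, some convex combination of them also exceeds $\rho$ throughout. Write it as $\gamma+\sum_ib_iS_i(\gamma)$, where $\sum_ib_i\ell_i<\eta$.

Perturb the $b_i$ to positive rationals $n_i/n_0$, preserving both strict inequalities. Form the product containing $n_i$ copies of the $i$th probe. With $b=1/n_0$, its length $\ell_0$ and its function $S$ satisfy

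$$\beta:=b\ell_0<\eta,\qquad\min_{0\le\gamma\le1}[\gamma+bS(\gamma)]>\rho.$$

For a probability vector $\pi$ on its spectrum, let $H(\pi)$ be the entropy and put $E(\pi)=\sum_i\pi_i\log(1/\lambda_i)$. Gibbs' formula states that $S(\gamma)=\max_\pi[H(\pi)-\gamma E(\pi)]$. A second use of the minimax theorem gives one $\pi$ with

$$bH(\pi)+\gamma(1-bE(\pi))>\rho\qquad\text{for all }\gamma\in[0,1].\tag{8}$$

Take the $n$th power of the probe, with $n=\lfloor b\log T\rfloor$. Consider the index sequences of one empirical distribution, chosen to tend to $\pi$. By Stirling's formula, they give $N=T^{bH(\pi)+o(1)}$ eigenvalues with common value $\lambda=T^{-bE(\pi)+o(1)}$. For large $T$, the cases $\gamma=0$ and $\gamma=1$ of (8) give $N\ge M$ and $NT\lambda\ge M$. ∎

The windows of a record overlap, so they cannot be chosen freely. The next lemma shows that this costs only a factor of order $\ell\log T$. Given a record and a response $a$, write $a_t=a(x_t,\dots,x_{t-\ell+1})$ and

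$$K=(\langle a_t,a_{t'}\rangle)_{t,t'\le T},\qquad D=\mathbb E\operatorname{tr}\big[K(I+K)^{-1}\big].$$

**Lemma 10 (a single record).** Let $14\ell\le M\le T$. Suppose a probe of length $\ell$ has $N\ge M$ eigenvalues that are each at least $M/(NT)$. Then there are a periodic record and a map $g$ on $\mathbb T^{d\ell}$ with $\|g\|\le\alpha^\ell$ for which

$$\max_tK_{tt}\le\frac MT,\qquad D\ge\frac{M}{28\ell(1+\log(1+T))}.$$

If the probe is a Fourier probe, these bounds can also be achieved on the white record.

*Proof.* Put $m=\lfloor M/(7\ell)\rfloor$, so that $M/(14\ell)\le m\le N/2$. Every subspace $U$ of dimension less than $m$ satisfies

$$\int\operatorname{dist}(a,U)^2\,d\mu\ge(N-m)\frac M{NT}\ge\frac M{2T}.$$

We can therefore choose $\sigma_1,\dots,\sigma_m$ successively so that each $a(\sigma_j)$ has squared distance at least $M/(2T)$ from the span of its predecessors. The Gram determinant of these vectors is at least $(M/(2T))^m$.

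Concatenate the $\sigma_j$ into a record of period $m\ell$ in which each occurs as a window. Every residue class modulo $m\ell$ has at least $n=\lfloor T/(m\ell)\rfloor\ge6T/M$ members in $\{1,\dots,T\}$. Hence $V=I+\sum_{t\le T}a_ta_t^\top$ satisfies

$$\det V\ge\det\Big(I+n\sum_ja(\sigma_j)a(\sigma_j)^\top\Big)\ge\Big(\frac{nM}{2T}\Big)^m\ge3^m.$$

Replace $g$ by $V^{-1/2}g$, which does not increase its norm. The new Gram matrix satisfies $K\preceq I$. It also satisfies $K_{tt}=a_t^\top V^{-1}a_t\le1/n\le M/T$, because $V\succeq I+na_ta_t^\top$.

The eigenvalues $\nu$ of $V$ lie in $[1,1+T]$ and obey $\log\nu\le(1-1/\nu)(1+\log\nu)$. Thus

$$2D\ge\operatorname{tr}K=\sum_\nu(1-1/\nu)\ge\frac m{1+\log(1+T)}.$$

For a Fourier probe, let $\Omega$ consist of the $N$ given frequencies and their negatives, and put $\kappa=M/(6\ell T)$. Decrease the weights so that $\lambda_\omega=\kappa/|\Omega|$ on $\Omega$ and $\lambda_\omega=0$ elsewhere. By (6), $K_{tt}=\kappa$ and $|K_{tt'}|\le\kappa$.

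White windows with $|t-t'|\ge\ell$ are independent, and for them $\mathbb EK_{tt'}^2=\kappa^2/|\Omega|\le\kappa^2/M$. Using $x/(1+x)\ge x-x^2$, we obtain

$$D\ge\mathbb E(\operatorname{tr}K-\operatorname{tr}K^2)\ge T\kappa\Big(1-2\ell\kappa-\frac{T\kappa}M\Big)\ge\frac M{12\ell}.\qquad∎$$

**Lemma 11 (from the Gram matrix to regret).** Let $T\ge2$, $\ell\le h$, $\|g\|\le\alpha^\ell$ and $B=\sqrt{8\log T}$. Fix any controller, which may see the record and $z_1,\dots,z_T$ in advance.

- **(a)** If $c_t=0$, then for every $G_0\in\mathcal G_h$ and $\delta\in(0,1]$, some $G\in(1-\delta)G_0+\delta\mathcal G_h$ has regret at least $\delta^2D/B^2-7/\sqrt T$.
- **(b)** If $c_t(u)=1-u^2$ and $\max_tK_{tt}\le\kappa$, then some $G\in\mathcal G_h$ has regret at least $D/(2B\sqrt\kappa)-7/\sqrt T$.

*Proof.* In (b), take $\delta=1$. The instantaneous regrets are $(u+F)^2$ in (a) and $2(uF+|F|)$ in (b). Both lie in $[0,4]$.

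Let $\xi$ be a standard Gaussian vector, and put

$$\tilde G=(1-\delta)G_0+\delta\langle\xi,g\rangle/B.$$

Define $G$ in the same way after clipping $\langle\xi,g\rangle/B$ to $[-\alpha^\ell,\alpha^\ell]$. Then $G$ belongs to the required set.

Let $\tilde F$ and $F$ be the corresponding disturbances, and put $\Delta_t=\tilde F(s_t)-F(s_t)$. For a standard Gaussian $\zeta$, Jensen's inequality gives

$$\mathbb E\Delta_t^2\le\mathbb E(|\zeta|-B)_+^2\le e^{-B^2/2}=T^{-4}.$$

Given $\xi$ and the record, the two laws of $(z_t)_{t\le T}$ are at total variation distance at most $\|\Delta\|/2$. Generating the observations from $\tilde F$ therefore changes the average regret by at most $2/\sqrt T$. Replacing $F$ by $\tilde F$ in either loss formula then changes it by at most $\sum_t\mathbb E(4|\Delta_t|+\Delta_t^2)\le5/T$. It remains to bound the average loss in the Gaussian model.

Condition on the record. The vector $(\tilde F(s_t))_t$ has covariance $K'=\delta^2K/B^2$. Its posterior covariance given all observations is $K'(I+K')^{-1}$. Since $\delta/B\le1$, the diagonal entries $v_t$ of this matrix satisfy

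$$\mathbb E\sum_tv_t\ge\delta^2D/B^2.$$

In (a), the expected loss at time $t$ is at least $v_t$, which proves the claim.

In (b), put $k_t=K'_{tt}\le\kappa/B^2$. The variable $\tilde F(s_t)$ is $N(0,k_t)$, and its posterior mean is $N(0,k_t-v_t)$. Since $|u_t|\le1$, the expected loss is at least

$$2\sqrt{2/\pi}\,\big(\sqrt{k_t}-\sqrt{k_t-v_t}\big)\ge\frac{Bv_t}{2\sqrt\kappa}.$$

Summing over $t$ proves the claim. ∎

To prove Proposition 4, fix a positive $\rho$ below the relevant exponent and put $M=T^\rho$. For large $T$, Lemma 9 gives a probe of length $\ell\le\beta\log T\le h$. Lemma 10 gives $D\ge T^{\rho-o(1)}$ with $\max_tK_{tt}\le T^{\rho-1}$. Lemma 11 then gives regrets of at least $T^{\rho-o(1)}$ and $T^{(1+\rho)/2-o(1)}$. Let $\rho$ increase to the exponent. ∎

### C. Proofs of Theorem 5 and its corollaries

For $p\ge2$ and $q=p/(p-1)$,

$$\log Z(p)=\frac1{q-1}\log\int\varphi\cdot\varphi^{q-1}.\tag{9}$$

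This is the logarithm of a power mean of $\varphi$ under the density $\varphi$. As $p\to\infty$, it decreases to $\mathsf C=\int\varphi\log\varphi$.

**Proof of Theorem 5.** The Hausdorff–Young inequality $\|\hat\varphi\|_p\le\|\varphi\|_q$ for $p\ge2$ gives $Z_{\rm w}\le Z$, and hence $\Gamma_{\rm w}\le\Gamma$. By (9), $Z$ is bounded on $[2,\infty)$. Letting $p\to\infty$ in (3) gives $\Gamma\le1$.

Since $\varphi$ is nonconstant, $\hat\varphi(\pm k)\ne0$ for some $k\ne0$. Thus $\alpha^pZ_{\rm w}(p)\ge2$ on some interval $(0,p_0]$, and

$$\Gamma_{\rm w}(\eta)\ge\frac{\min\{p_0,\,2\eta\log2\}}{p_0+2}>0.$$

Under the hypotheses, $L=O(\log T)$ and $L\le h$. Apply Proposition 3 with a fixed $p$ for which the fraction in (3) is finite, and then take the infimum over $p$. This gives the upper bounds, and Proposition 4 matches them. ∎

**Proof of Corollary 6.** Both $Z(p)^{1/p}$ and $Z_{\rm w}(p)^{1/p}$ are nonincreasing in $p$. They are continuous on $[2,\infty)$, equal $\|\varphi\|_2$ at $p=2$, tend to $1$ as $p\to\infty$, and tend to infinity as $p\to0$. Part 1 follows from (3) with $\eta=\infty$.

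If $\alpha\|\varphi\|_2\le1$, Proposition 3 with $p=2$ gives regret $O(\sqrt T\log^2T)$. Otherwise $p_*>2$, and the exponent exceeds $1/2$. This proves part 2.

For part 3, choose positive $\rho_k\uparrow\Gamma(\infty)$. Apply Lemmas 9 and 10 with $\rho_k$ at a horizon $T_k\to\infty$ so large that the probe length satisfies $\ell_k\le\log^2T_k$ and $\sum_{j<k}(T_j+\ell_j)\le T_k$.

Concatenate the resulting stretches of $T_k+\ell_k$ readings into one record. All windows of the $k$th stretch occur by time $3T_k$. Adding rows and columns to a Gram matrix cannot decrease $D$, by eigenvalue interlacing. In the white case, use the white record itself and $\Gamma_{\rm w}$.

Fix a controller. For $0<\rho<\Gamma(\infty)$ and $n\ge1$, let

$$\mathcal A_{\rho,n}=\{G\in\mathcal G_\infty:\mathrm{Regret}(T)\le T^\rho\text{ for all }T\ge n\}.$$

The total variation and loss estimates in Lemma 11 show that $\mathrm{Regret}(T)$ is continuous in $G$ in the supremum norm. Hence $\mathcal A_{\rho,n}$ is closed.

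Suppose it had an interior point $G_0$. It would then contain $(1-\delta)G_0+\delta\mathcal G_\infty$ for some $\delta>0$. By Lemma 11(a), some member of that set has $\mathrm{Regret}(3T_k)\ge T_k^{\rho_k-o(1)}$, which is a contradiction for large $k$.

Each $\mathcal A_{\rho,n}$ is thus nowhere dense. Since $\mathcal G_\infty$ is complete, Baire's theorem applied over rational $\rho$ and all $n$ finishes the proof. ∎

**Proof of Corollary 7.** When $\alpha=1$, the fraction in (3) equals

$$1-\frac{2(1-\eta\log Z(p))}{p+2}.$$

So $\Gamma(\eta)<1$ exactly when $\eta\inf_p\log Z(p)<1$. We have $Z(p)\ge Z(2)$ for $p\le2$, so (9) shows that the infimum is $\mathsf C$.

Since $\varphi$ is a density, $|\hat\varphi(k)|<1$ for every $k\ne0$. As $\hat\varphi\in\ell^2$, dominated convergence gives $Z_{\rm w}(p)\to1$ as $p\to\infty$. Hence $\Gamma_{\rm w}(\eta)<1$ for every finite $\eta$. ∎
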